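# Feedback and the Size of Conditional Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden units of a conditional restricted Boltzmann machine receive signals from the outputs as well as from the inputs. We ask whether this feedback saves hidden units when the task is to compute an arbitrary function from $k$ bits to $n$ bits. For $n\ge k$ we show that $O(2^kk^{-1}\log^2(2+n/k))$ hidden units suffice for every function, and that $\Omega(2^k/k)$ are necessary. A feedforward network with the same layers needs $\Theta(2^k\min\{1,n/k^2\})$. Feedback therefore saves only a constant factor when $n=O(k)$, but a factor of $k$, up to $\log^2k$, for polynomially many outputs $n\ge k^2$. The construction extends to sparse stochastic policies, which it represents with far fewer hidden units than they have non-zero entries.

## 1 Introduction

A conditional restricted Boltzmann machine (CRBM) has the same layers and the same parameters as a feedforward network with one hidden layer. The difference is that its hidden-output connections are undirected. Montúfar, Ay, and Ghazi-Zahedi (2014, Theorem 20) proved that a CRBM can approximate any function computed by a feedforward threshold network of the same size. For the number $m$ of hidden units needed to approximate all functions $\{0,1\}^k\to\{0,1\}^n$, their Theorem 21 gives

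$$2^{k/2}-\frac{(n+k)^2}{2n}\;\le\; m\;\le\;\min\Big\{2^k-1,\ \frac{3n}{k+2}2^k\Big\}.$$

A recent theorem of Johnston (2026) on hyperplane covers lowers the second term on the right to $O(n2^k/k^2)$. For $n\ge k^2$ this leaves the order $2^k$ of a lookup table. All these upper bounds are also attained by feedforward networks.

It is not obvious that feedback can do better. Ground states of spin systems can encode circuits (see Gu and Perales, 2012), but such encodings store intermediate results in auxiliary spins that interact with each other. In a CRBM the hidden units do not interact, and the value of every output is prescribed. Moore, Richey, and Martin (2025) give small examples where couplings between outputs help. Montúfar (2015) compared universal approximation bounds for the directed and undirected architectures and suggested a closer comparison. To our knowledge, the effect of feedback on the size needed for all deterministic policies has not been studied.

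We consider three questions:

1. Does feedback reduce this size by an unbounded factor?
2. How large can the factor be?
3. Does the saving persist for sparse stochastic policies?

We show that the factor is $\min\{1+n/k,\,k\}$, up to $O(\log^2(2+n/k))$, and that sparse policies admit the same rate per non-zero entry. The main contribution is the upper bound, which needs no assumption of randomness or general position.

Section 2 fixes notation. Section 3 treats deterministic policies, and Section 4 treats policies with restricted supports. Section 5 lists what remains open. The proofs are in the appendices.

## 2 Definitions

Let $\Delta_{k,n}$ be the set of conditional distributions, or *policies*, $p(y|x)$ with $x\in\{0,1\}^k$ and $y\in\{0,1\}^n$. A function $f\colon\{0,1\}^k\to\{0,1\}^n$ defines the deterministic policy $\delta_f$.

**Definition 1.** The model $\mathrm{RBM}^k_{n,m}\subseteq\Delta_{k,n}$ consists of the policies
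$$q(y|x)\propto\sum_{z\in\{0,1\}^m}\exp(z^\top Vx+z^\top Wy+b^\top y+c^\top z),$$
where $V,W,b,c$ are real and normalization is over $y$. The feedforward threshold network with these parameters computes $x\mapsto \operatorname{hs}(W^\top\operatorname{hs}(Vx+c)+b)$, where $\operatorname{hs}$ is the entry-wise Heaviside function.

**Definition 2.** Let $m(p)$ be the least $m$ for which $p$ lies in the closure of $\mathrm{RBM}^k_{n,m}$, and let $M(k,n)=\max_f m(\delta_f)$. Let $M_{\rm ff}(k,n)$ be the least $m$ for which feedforward threshold networks with $m$ hidden units compute every $f$.

We write $\log$ for the binary logarithm and put
$$\lambda=\log(2+n/k).$$
Asymptotic bounds hold with absolute constants, for all sufficiently large $k$ and all $n\ge1$.

## 3 Deterministic Conditional Distributions

We first record what can be done without feedback. We then bound $M(k,n)$ from above and from below, and compare the two architectures.

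### 3.1 Networks without Feedback

Johnston's theorem and a standard count of threshold networks (compare Baldi and Vershynin, 2019) give the following.

**Proposition 3.** *We have $M(k,n)\le M_{\rm ff}(k,n)=\Theta(2^k\min\{1,n/k^2\})$.*

Thus the size of a feedforward network grows linearly with the number of outputs until it reaches the order of a lookup table.

### 3.2 Sufficient Number of Hidden Units

With feedback, the dependence on $n$ is much weaker.

**Theorem 4.** *We have*
$$M(k,n)=O\Big(\frac{2^k}{k}\,\min\Big\{1,\frac nk\Big\}\,\log^2\Big(2+\frac nk\Big)\Big).$$

The idea is to use the known part of the output as additional input. Two hidden units can recognize a hyperplane, and in $t$ dimensions a hyperplane can isolate about $t$ points in general position (Baum, 1988). Suppose that $t$ linear measurements of $y$ have been forced to their correct values. We show that about $k/\lambda$ further measurements can then be forced with $O(2^k/t)$ hidden units. Doubling $t$ therefore costs $O(\lambda2^k/k)$ units, whatever the value of $t$, and $O(\lambda)$ doublings suffice.

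The graph of an arbitrary function is far from general position, and we handle this by a dichotomy. Points that crowd into a subspace of low dimension can be decoded at once. The remaining points can be split into large groups whose affine hulls contain no other remaining point.

### 3.3 Necessary Number of Hidden Units

The lower bound quoted in the introduction was derived by counting the maps in the fixed point equation $f(x)=\operatorname{hs}(W^\top\operatorname{hs}(Wf(x)+Vx+c)+b)$. One such map can have many fixed points. For $m=n$, $W=I$, $V=0$, and all biases $-\frac12$, every $f$ solves the equation. We count sufficient statistics instead, following the classical arguments of Chow (1961) and Shtarkov (1987).

**Theorem 5.** *Let $N=(k+n+1)m+n$ be the number of parameters. Then*
$$\sum_f\ \sup_{q\in \mathrm{RBM}^k_{n,m}}\ \prod_x q(f(x)|x)\le(2^k+1)^N .$$
*Consequently $M(k,n)\ge\dfrac{n2^k}{(k+1)(k+n+1)}-1$. Moreover, for every $\epsilon>0$ and all but a fraction $2^{-\epsilon2^k}$ of the functions $f$, every $q\in\mathrm{RBM}^k_{n,m}$ satisfies*
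$$D(\delta_f\|q):=-2^{-k}\sum_x\log q(f(x)|x)\ \ge\ n-(k+1)N2^{-k}-\epsilon .$$

For $n\ge k$ and $m=o(2^k/k)$, the error on a typical function is thus $(1-o(1))n$, essentially that of the uniform policy. With very many outputs a second obstruction appears.

**Proposition 6.** *If $n\ge2^k$, then $M(k,n)=\Theta(2^k)$.*

### 3.4 The Gain from Feedback

Dividing the bounds above answers our first two questions.

**Corollary 7.** *Let $\gamma=\min\{1+n/k,\,k\}$. The ratio $M_{\rm ff}(k,n)/M(k,n)$ is $O(\gamma)$ and $\Omega(\gamma/\lambda^2)$. It tends to infinity if $n/k\to\infty$ and $\log n=o(\sqrt k)$. It is bounded if $n=O(k)$ or $n\ge2^k$.*

| Outputs | Feedforward network | CRBM |
|---|---|---|
| $n\le k$ | $\Theta(n2^k/k^2)$ | $\Theta(n2^k/k^2)$ |
| $n=k^a$, $a\ge2$ | $\Theta(2^k)$ | $\Omega(2^k/k)$ and $O(a^2\,2^k\log^2k/k)$ |
| $n\ge2^k$ | $\Theta(2^k)$ | $\Theta(2^k)$ |

## 4 Conditional Distributions with Restricted Supports

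A policy with $s$ non-zero entries satisfies $m(p)\le s-1$. This is Proposition 18 of Montúfar, Ay, and Ghazi-Zahedi (2014), and it rests on constructions that spend one hidden unit per support point (Le Roux and Bengio, 2008; Montúfar and Ay, 2011). Those three authors ask whether so many units are necessary. For a wide class of policies they are not.

**Theorem 8.** *Let $p\in\Delta_{k,n}$ have $s$ non-zero entries, at most $2^{k/200}$ for each input. Then*
$$m(p)=O\Big(\frac sk\log^2\Big(2+\frac nk\Big)\Big).$$
*If $n\ge k$ and $s=2^{k+r}$ for an integer $0\le r\le k/200$, then some such policy has $m(p)=\Omega(s/k)$.*

Both the positions and the values of the non-zero entries are arbitrary. The following special case is easier to read.

**Corollary 9.** *Fix $a\geq1$. If $n\le k^a$ and each input has at most $k^a$ possible outputs, then $m(p)=O(a^2s\log^2k/k)$ as $k\to\infty$.*

## 5 Conclusion

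Undirected output connections make a shallow network asymptotically smaller, even when the target is deterministic and no output is free to serve as working memory. For polynomially many outputs, our bounds determine the necessary size up to a factor $O(\log^2k)$.

We do not know whether the factor $\lambda^2$ can be removed. Because of it, Theorem 4 gives no saving once $\log n$ exceeds a constant multiple of $\sqrt k$, and the gain between that point and $n=2^k$ remains open. It would also be interesting to remove the bound on the individual supports in Theorem 8. Finally, our construction uses weights on many different scales and concerns the equilibrium distribution. It makes no claim about the speed of Gibbs sampling or of training.

## A Details on the Sufficient Number of Hidden Units

We prove the upper bound of Theorem 8 and deduce Theorem 4 from it. We may assume that
$$k\le n\le 2^{\sqrt k/20}. \tag{1}$$
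Indeed, if $n<k$, append $k-n$ outputs that are always zero. Deleting them from an approximating CRBM amounts to conditioning on their being zero, which gives an approximation of the original policy. If $\log n>\sqrt k/20$, then $\lambda^2=\Omega(k)$, and the bound $m(p)\le s-1$ suffices.

Write $\mathcal V=\{0,1\}^k\times\{0,1\}^n$, $\operatorname{sp}(t)=\ln(1+e^t)$, and $[t]_+=\max\{t,0\}$. The real affine hull of a set $P$ is $\operatorname{aff}P$.

### A.1 Building Blocks

A function $F\colon\mathcal V\to\mathbb R$ has *cost at most $m$* if it is a pointwise limit of functions
$$\sum_{j=1}^m\operatorname{sp}(\phi_j(x,y))+b^\top y+\eta(x),$$
with $\phi_j$ affine and $\eta$ arbitrary. The policy proportional to $e^F$ then lies in the closure of $\mathrm{RBM}^k_{n,m}$. Cost is subadditive. Part (a) of the next lemma is known (Montúfar and Rauh, 2017).

**Lemma 10.**

*(a) A quadratic polynomial in $y$ has cost at most $n$.*

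*(b) A positive multiple of the indicator of one point has cost at most $1$.*

*(c) Let $\ell(x)$ be affine with integer coefficients and let $\phi(x,y)$ be affine. Then $\mathbf 1[\ell=0]\operatorname{sp}(\phi)$ and $\mathbf 1[\ell=0]\,\phi$ each have cost at most $2$.*

**Proof.** All limits are for $K\to\infty$.

(a) Up to a constant, the polynomial is $\sum_iy_i\phi_i(y)$ with $\phi_i$ affine, and $\operatorname{sp}(K(2y_i-1)+\phi_i)-Ky_i\to y_i\phi_i$.

(b) With $d_H$ the Hamming distance, $\operatorname{sp}(\ln(e^\alpha-1)-Kd_H(\cdot,v))\to\alpha\mathbf 1_{\{v\}}$.

(c) We have
$$\operatorname{sp}(K\ell+\phi)+\operatorname{sp}(K(2\ell-1)-\phi)-K([\ell]_++[2\ell-1]_+)\to\mathbf 1[\ell=0]\operatorname{sp}(\phi),$$
and the subtracted term depends only on $x$. For the second function, use $\operatorname{sp}(\phi+K)-K\to\phi$. $\square$

When $\ell$ depends on $y$, the subtracted term is no longer free. It is harmless, however, if the value of $\ell$ has already been decided by terms of higher priority. A *test* is a function
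$$G=Q(y)+\sum_j\mathbf 1[\ell_j=0]\,\phi_j,$$
where $Q$ is quadratic, $\ell_j$ and $\phi_j$ are affine in $(x,y)$, and the $\ell_j$ have integer coefficients. We call the $\ell_j$ its *gates*.

**Lemma 11.** *Let $G_1,\dots,G_R$ be tests with $J$ gates in total. For each $v$ in a set $\mathcal S\subseteq\mathcal V$, let a set $Y_0(v)\subseteq\mathcal V$ be given, and let $Y_r(v)$ be the set of maximizers of $G_r$ on $Y_{r-1}(v)$. Suppose that, for all $v$ and $r$, every gate of $G_r$ is constant on $Y_{r-1}(v)$, and that $Y_R(v)=\{v\}$. Then for every $\Gamma>0$ there is a function $F$ of cost at most $n+2J$ with*
$$F(v)\ge F(v')+\Gamma\qquad\text{for all } v\in\mathcal S,\ v'\in Y_0(v)\setminus\{v\}. \tag{2}$$

**Proof.** For integer-valued $\ell$ and $K\ge\max_{\mathcal V}|\phi|$, checking the cases $\ell\le-1$, $\ell=0$, and $\ell\ge1$ gives
$$[K(2\ell+1)+\phi]_++[K(2\ell-1)-\phi]_+=\mathbf 1[\ell=0]\,\phi+K([2\ell+1]_++[2\ell-1]_+).$$
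Replace each gated term of $G_r$ by the left side. The resulting function $\tilde G_r$ differs from $G_r$ by a constant on each set $Y_{r-1}(v)$.

Given $v'\in Y_0(v)\setminus\{v\}$, let $r$ be the first index with $v'\notin Y_r(v)$. Then $\tilde G_j(v')=\tilde G_j(v)$ for $j<r$, and $\tilde G_r(v')<\tilde G_r(v)$. For small $\delta>0$, each $v$ is therefore the unique maximizer of $\sum_r\delta^r\tilde G_r$ on $Y_0(v)$.

This sum consists of one quadratic polynomial in $y$ and $2J$ terms $[\phi]_+$. Multiply it by a large constant, and then replace each $[\phi]_+$ by $\operatorname{sp}(\phi)$. The replacement changes values by at most $2J\ln2$, so (2) holds. Lemma 10(a) gives the cost. $\square$

Our gates arise as follows. For a non-empty $P\subseteq\mathcal V$ and an integer linear map $\pi$, define
$$\chi_{P,\pi}(v)=\mathbf 1[\pi(v)\in\operatorname{aff}\pi(P)].$$
This equals $\mathbf 1[\ell=0]$ on $\mathcal V$ for a single gate $\ell$ that is a function of $\pi$. To see this, take integer equations $\ell^1,\ell^2,\dots$ for $\operatorname{aff}\pi(P)$ and set $\ell=\sum_iK^i\,\ell^i\circ\pi$ for a large integer $K$. Note that
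$$\chi_{P,\pi}(v)=\mathbf 1[v\in\operatorname{aff}P]\quad\text{if $\pi$ is injective on }\operatorname{aff}(P\cup\{v\}). \tag{3}$$

### A.2 Groups Isolated by Their Affine Hulls

The first lemma uses only the inputs. Its groups are the "canopies" of Johnston (2026).

**Lemma 12.** *Every $T\subseteq\{0,1\}^k$ can be partitioned into $O(|T|/k)+2^{k/2}$ affinely independent sets $P$ with $\{0,1\}^k\cap\operatorname{aff}P=P$.*

**Proof.** Let $d=\lfloor k/10\rfloor$. By the lemma of Sauer (1972) and Shelah (1972), a set of more than $\sum_{i<d}\binom ki$ points realizes all patterns on some $d$ coordinates. This sum is less than $2^{k/2}$. Choose $d$ points whose patterns are the unit vectors. They are affinely independent. An affine combination of them that lies in the cube has coefficients in $\{0,1\}$, so it is one of them. Remove such sets while at least $2^{k/2}$ points remain, and finish with singletons. $\square$

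We will need groups with many more than $k$ points. Call a set of vectors in $\{\pm1\}^k$ *good* if the following hold:

- The vectors are linearly independent.
- Every non-zero vector in their span has more than $k/10$ non-zero entries.
- The span contains no sign vectors other than the given ones and their negatives.

The empty set is good. The next count is in the spirit of Odlyzko (1988).

**Lemma 13.** *A good set of size $j$ extends to a good set of size $j+1$ by all but at most $5k4^j2^{0.9k}$ vectors $\sigma\in\{\pm1\}^k$.*

**Proof.** Let $E$ be the span. If $\sigma$ violates one of the first two conditions, it agrees with a vector of $E$ outside some $\lfloor k/10\rfloor$ coordinates. A space of dimension at most $j$ contains at most $2^j$ sign vectors. So the number of such $\sigma$ is at most
$$\binom k{\lfloor k/10\rfloor}2^{k/10}2^j\le2^{0.57k+j}.$$

If $\sigma$ violates only the third condition, there is a sign vector $\tau=\alpha\sigma+\xi$ with $\alpha\ne0$ and $0\ne\xi\in E$. Fix a set $J$ of $j$ coordinates that determine the vectors of $E$. Let $\Pi\colon\mathbb R^k\to E$ be the linear projection preserving these coordinates. Then
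$$\tau-\Pi\tau=\alpha(\sigma-\Pi\sigma),\qquad \xi=\Pi\tau-\alpha\Pi\sigma .$$
Since $\sigma\notin E$, some entry $i$ of $\sigma-\Pi\sigma$ is non-zero. Hence $(\alpha,\xi)$ is determined by $i$ and the entries of $\sigma,\tau$ on $J\cup\{i\}$. This leaves at most $k4^{j+1}$ pairs $(\alpha,\xi)$.

Fix one pair. Whenever $\xi_l\ne0$, at most one of $|\xi_l+\alpha|$ and $|\xi_l-\alpha|$ equals one, so $\sigma_l$ is determined. At most $2^{0.9k}$ choices of $\sigma$ remain. Adding the two counts proves the claim. $\square$

From now on let $H=nk$.

**Lemma 14.** *Let $k\le t\le4n$. Suppose that every affine subspace of dimension less than $t$ contains fewer than $H$ points of $U\subseteq\mathcal V$. Let the points of $T\subseteq U$ have pairwise distinct inputs. Then $T$ can be partitioned into at most $3|T|/t+2^{0.95k}$ sets $P$ with $|P|\le t$ and $U\cap\operatorname{aff}P=P$.*

**Proof.** It suffices to find one such $P$ with $|P|\ge t/3$ when $|T|\ge2^{0.95k}$. We can then iterate and finish with singletons.

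Put $h=\lceil\log H\rceil$. For $v=(x,y)$, write $\bar v=2x-\mathbf 1\in\{\pm1\}^k$. Choose $v_1,\dots,v_t\in T$ one after another, so that they are affinely independent and any $h$ or fewer of the $\bar v_i$ form a good set. By Lemma 13, the number of points excluded at any step is at most
$$H+t^h\cdot5k4^h2^{0.9k}.$$
By (1), $h\log(4t)\le(2\log n+1)(\log n+4)\le k/100$ for large $k$. Fewer than $2^{0.95k}$ points are excluded, so the choice is possible.

Call a point of $U\cap\operatorname{aff}\{v_1,\dots,v_t\}$ *extra* if it is none of the $v_i$. There are fewer than $H$ extra points, and each is a unique affine combination of the $v_i$. This combination involves more than $h$ of them. Otherwise, applying goodness to the same combination of the $\bar v_i$ shows that the coefficient vector is plus or minus a unit vector. Its entries sum to one, so the point would be some $v_i$.

Keep each $v_i$ independently with probability $\frac12$. The expected number of extra points in the hull of the kept points is at most $H2^{-h-1}\le\frac12$. For each of these, discard one $v_i$ involved in it. The resulting set $P$ satisfies $U\cap\operatorname{aff}P=P$, and its expected size is at least $(t-1)/2\ge t/3$. $\square$

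### A.3 Linear Measurements of the Output

Let $w=\lceil200n^2/k^2\rceil$. Call a row vector *short* if its $n$ entries are non-negative integers with sum at most $w$. A short row takes at most $w+1$ values on $\{0,1\}^n$, and $\log(w+1)=O(\lambda)$.

A *random row* is a sum of $w$ independent terms. Each term is zero with probability $\frac12$ and a uniformly chosen unit vector otherwise. Random rows are short.

**Lemma 15.** *There is a matrix $A$ with at most $2k$ short rows and the following property. If $E\subseteq\ker A$ is a subspace of dimension at most $t$, and $B$ has $32t$ independent random rows, then $\Pr[E\cap\ker B\ne\{0\}]\le2^{-5t}$.*

**Proof.** We first exclude sparse kernel vectors, by the usual expansion argument (see Sipser and Spielman, 1996). Take a $k\times n$ matrix whose columns are independent sums of four uniformly chosen unit vectors. Suppose a kernel vector has exactly $j$ non-zero entries. Any row that meets the corresponding columns meets at least two of them, so these columns occupy at most $2j$ rows. For $1\le j\le k^2/(200n)$, the probability that some $j$ columns do so is at most
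$$\binom nj\binom k{2j}\Big(\frac{2j}k\Big)^{4j}\le\Big(\frac{4e^3nj}{k^2}\Big)^j\le0.41^j .$$
These probabilities sum to less than one. So for some such matrix, every non-zero kernel vector has at least $n/w$ non-zero entries. Splitting its rows into sums of short rows can only shrink the kernel. This gives $A$, with at most $k+4n/w\le2k$ rows.

Let $0\ne\xi\in\ker A$. Generate a random row $a$ by choosing $w$ coordinates and then keeping each with probability $\frac12$. With probability at least $1-1/e$, some chosen coordinate lies in the support of $\xi$. Given this, $a\xi\ne0$ with probability at least $\frac12$. Hence $\Pr[a\xi\ne0]>\frac14$.

Let $E_i$ be the subspace of $E$ annihilated by the first $i$ rows of $B$. While $E_i\neq\{0\}$, the next row at least halves $2^{\dim E_i}-1$ with probability greater than $\frac14$. The final expectation of this quantity is at most $2^t(7/8)^{32t}\le2^{-5t}$. Markov's inequality finishes the proof. $\square$

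### A.4 Decoding the Output

A *labelled set* is a set $\mathcal S\subseteq\mathcal V$ in which every input occurs, together with an integer linear form $u(y)$. We require that $u$ takes at most $2^{k/100}$ values on $\{0,1\}^n$ and that $(x,u(y))$ is injective on $\mathcal S$. Thus $2^k\le|\mathcal S|\le2^{1.01k}$. The *fiber* of $v=(x,y)$ is
$$Y_0(v)=\{(x,y')\in\mathcal V\colon u(y')=u(y)\}.$$
The basic example is the graph of a function, with $u=0$.

**Proposition 16.** *For every labelled set of size $s$ and every $\Gamma>0$, there is a function $F$ of cost $O(\lambda^2s/k)$ that satisfies (2).*

**Proof.** We construct tests for Lemma 11. Let $t_i=2^ik$, and let $I$ be the first index with $t_I>k+n$. Then $t_I\le4n$ and $I=O(\lambda)$.

*Removing crowded subspaces.* Put $U_{-1}=\mathcal S$. For $i=0,\dots,I$, start from $U_{i-1}$. While some affine subspace of dimension less than $t_i$ contains at least $H$ remaining points, remove those points and call them a *cluster of level $i$*. Let $U_i$ be what remains. It satisfies the hypothesis of Lemma 14 with $t=t_i$.

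Since $t_I>k+n$, we have $|U_I|<H$. Make each point of $U_I$ a further cluster of level $I$. The clusters now partition $\mathcal S$, and there are at most $s/H+H$ of them.

*Measurements.* Take $A$ from Lemma 15, and independent matrices $B_0,\dots,B_I$, where $B_i$ has $32t_i$ random rows. Define
$$\pi_{-1}(x,y)=(x,u(y)),\qquad \pi_i(x,y)=(x,u(y),Ay,B_0y,\dots,B_iy).$$
For $-1\le i<I$, divide the rows added in passing from $\pi_i$ to $\pi_{i+1}$ into *blocks of level $i$*. Each block has $\lfloor k/(100\log(w+1))\rfloor$ rows, except that the last may have fewer. By (1), this block size is $\Omega(k/\lambda)$. So there are $O(\lambda t_i/k)$ blocks of level $i$, where $t_{-1}=k/2$. For each block $C$, the vector $Cy$ takes at most $2^{k/100}$ values.

*Partitions.* For a block $C$ of level $i$, divide $U_i$ into at most $2^{k/50}$ classes according to $(u(y),Cy)$. Points in one class have distinct inputs. Partition each class by a fixed rule, applying Lemma 12 to the inputs if $i=-1$, and Lemma 14 if $i\ge0$. This gives a partition $\mathcal P_C$ of $U_i$ with
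$$|\mathcal P_C|\le O(s/t_i)+2^{0.97k}=O(s/t_i). \tag{4}$$
On each part $P$, the vector $Cy$ has a constant value $\beta_P$.

*Fixing the random matrices.* Let $i\ge0$. The clusters do not depend on the random matrices, and the partitions of level $i$ depend only on $B_{i+1}$. Both are therefore independent of $B_i$.

Let $P$ be a cluster or a part of level $i$, and let $v\in\mathcal S$. The direction space $L$ of $\operatorname{aff}(P\cup\{v\})$ has dimension at most $t_i$. Apply Lemma 15 to $E=\{\xi\in\ker A\colon(0,\xi)\in L\}$. It shows that $\pi_i$ is injective on this affine hull, except with probability at most $2^{-5k}$. Over all levels there are $O(ns^2)\le2^{3k}$ pairs $(P,v)$. We fix matrices for which all these injectivity statements hold.

For every block $C$ of level $i$, we now have
$$\chi_{P,\pi_i}(v)=\mathbf 1[v\in P]\qquad\text{for all }P\in\mathcal P_C,\ v\in U_i. \tag{5}$$
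For $i\ge0$ this follows from (3) and Lemma 14. For $i=-1$, a point with $\chi_{P,\pi_{-1}}(v)=1$ has the common label of $P$, and by Lemma 12 it has the input of a point of $P$. It is therefore that point.

*The tests.* For a block $C$ of level $i$, let
$$G_C=-\|Cy\|^2+\sum_{P\in\mathcal P_C}\chi_{P,\pi_i}\cdot2\beta_P^\top Cy .$$
For a cluster $P$, let $P_{j,b}$ be the set of its points with $y_j=b$. For $0\le i\le I$, let
$$G^{(i)}=\sum_{P\text{ cluster of level }i}\ \sum_{j=1}^n\ \sum_{b\in\{0,1\}}\chi_{P_{j,b},\pi_i}\cdot(2b-1)y_j ,$$
omitting the terms with $P_{j,b}$ empty. Apply the tests in this order: the blocks of level $-1$, then $G^{(0)}$, then the blocks of level $0$, then $G^{(1)}$, and so on up to $G^{(I)}$.

*Correctness.* Fix $v=(x,y^*)\in\mathcal S$, and let $i^*$ be the level of its cluster. Then $v\in U_i$ for all $i<i^*$. Let $Y$ be the current set of maximizers. We show by induction that, at the start of each level $i\le i^*$, the set $Y$ contains $v$ and $\pi_i$ is constant on $Y$. This holds for $i=-1$ by the definition of the fiber. It implies that all gates of level $i$ are constant on $Y$ and equal to their values at $v$.

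Consider first $G^{(i)}$, if $i\ge0$. By (3), $\chi_{P_{j,b},\pi_i}(v)=1$ implies $v\in\operatorname{aff}P_{j,b}$, and hence $b=y_j^*$. On $Y$ we therefore have
$$G^{(i)}=\sum_j\nu_j(2y_j^*-1)y_j\qquad\text{with all }\nu_j\ge0,$$
so $v$ remains a maximizer. If $i=i^*$, the cluster of $v$ makes every $\nu_j$ positive. Then $Y$ becomes $\{v\}$, and all later gates are trivially constant on it.

If $i<i^*$, then (5) shows that each block test of level $i$ equals $\|Cy^*\|^2-\|Cy-Cy^*\|^2$ on $Y$. It keeps $v$ and makes $Cy$ constant on the new set of maximizers. After these tests $\pi_{i+1}$ is constant on $Y$, which completes the induction.

*Counting.* By (4), the blocks of one level use $O(\lambda t_i/k)\cdot O(s/t_i)=O(\lambda s/k)$ gates, and there are $O(\lambda)$ levels. The tests $G^{(i)}$ together use at most $2n(s/H+H)=O(s/k)$ gates. Since also $n=O(s/k)$, Lemma 11 gives the claim. $\square$

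### A.5 Setting the Probabilities

It remains to give each fiber the right weight.

**Proposition 17.** *Let $\mathcal S$ be a labelled set of size $s$, and let $g\colon\mathcal S\to\mathbb R$. There are functions $F_K$ of cost $O(s/k)$ which, as $K\to\infty$, tend to $g(v)$ on the fiber of each $v\in\mathcal S$ and to $-\infty$ elsewhere.*

**Proof.** For an input $x$, let $l_1<\dots<l_r$ be the labels of its points in $\mathcal S$, and let $g_1,\dots,g_r$ be the corresponding values of $g$. Put $q_j=g_j-K(u(y)-l_j)^2$ and
$$F_K(x,y)=q_1+\sum_{j=2}^r\operatorname{sp}(q_j-q_{j-1}).$$
The arguments of the softplus terms are
$$q_j-q_{j-1}=K(l_j-l_{j-1})(2u(y)-l_j-l_{j-1})+g_j-g_{j-1}.$$
If $u(y)=l_i$, they tend to $+\infty$ for $j\le i$ and to $-\infty$ for $j>i$. The sum telescopes, and $F_K\to g_i$. The same telescoping gives $F_K=-K\min_j(u(y)-l_j)^2+O(1)$ for every $y$, as $K\to\infty$. This proves the limits.

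To bound the cost, group the softplus terms of all inputs by the pair $(l_{j-1},l_j)$. There are at most $2^{k/50}$ groups, and the inputs within a group are distinct. Partition each group by Lemma 12. This gives $O(s/k)$ parts in total.

On a part $P$, the numbers $g_j-g_{j-1}$ are the values of an affine function of $x$, since $P$ is affinely independent. So the terms of $P$ add up to $\mathbf 1_P(x)\operatorname{sp}(\phi(x,y))$ with $\phi$ affine. Since $P=\{0,1\}^k\cap\operatorname{aff}P$, this has cost at most $2$ by Lemma 10(c).

Finally, $q_1$ is the sum of a function of $x$, the quadratic $-Ku(y)^2$, and the term $2Kl_1(x)u(y)$. Grouping the inputs by $l_1$ in the same way shows that the last term has cost $O(s/k)$. $\square$

**Proof of Theorem 8, upper bound.** Let $\mathcal S_0$ be the support of $p$, and let $R=\lfloor2^{k/200}\rfloor$. Choose the coefficients of $u$ independently and uniformly from $\{1,\dots,kR\}$. By (1), $u$ takes at most $nkR+1\le2^{k/100}$ values.

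Two distinct outputs receive the same label with probability at most $1/(kR)$. At most $sR$ pairs of points of $\mathcal S_0$ share an input. So for some $u$, at most $s/k$ pairs share both input and label. Keep one point for each value of $(x,u(y))$ that occurs. This gives a labelled set $\mathcal S$ with $|\mathcal S_0\setminus\mathcal S|\le s/k$.

Take $F$ from Proposition 16, and then $F_K$ from Proposition 17 with $g(x,y)=\ln p(y|x)-F(x,y)$. Let first $K\to\infty$ and then $\Gamma\to\infty$. The function $e^{F+F_K}$ tends to $p(y|x)$ on $\mathcal S$ and to zero elsewhere. By Lemma 10(b), one further unit for each point of $\mathcal S_0\setminus\mathcal S$ raises its value to $p(y|x)$. The resulting policies tend to $p$, and the total cost is $O(\lambda^2s/k)$. $\square$

**Proof of Theorem 4.** For $n\ge k$, apply Theorem 8 with $s=2^k$. For $n<k$, apply Proposition 3. $\square$

## B Details on the Necessary Number of Hidden Units

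**Proof of Theorem 5.** Fix the parameters, and draw a pair $(y_x,z_x)$ from the machine independently for every input $x$. The probability of an outcome $\omega=(y_x,z_x)_x$ depends on $\omega$ only through
$$T(\omega)=\sum_x\big(z_xx^\top,\ z_xy_x^\top,\ y_x,\ z_x\big)\in\{0,\dots,2^k\}^N .$$
Whatever the parameters, this probability is therefore at most $1/|T^{-1}(T(\omega))|$.

The product $\prod_xq(f(x)|x)$ is the total probability of the outcomes with $y_x=f(x)$ for all $x$. Hence the sum in the theorem is at most $\sum_\omega1/|T^{-1}(T(\omega))|$. This is the number of values of $T$, which is at most $(2^k+1)^N\le2^{(k+1)N}$.

If every $\delta_f$ lies in the closure of the model, every summand equals one. Then $n2^k\le(k+1)N$, which gives the bound on $M(k,n)$. A function that violates the divergence bound contributes more than $2^{(k+1)N-(n-\epsilon)2^k}$ to the sum. There are thus at most $2^{(n-\epsilon)2^k}$ such functions. $\square$

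**Proof of Theorem 8, lower bound.** Given $f\colon\{0,1\}^{k+r}\to\{0,1\}^{n-r}$, let $p(\cdot|x)$ be uniform on $\{(x',f(x,x'))\colon x'\in\{0,1\}^r\}$. Conditioning a CRBM on its first $r$ outputs gives a CRBM with $k+r$ inputs and the same hidden units. So $m(p)\ge m(\delta_f)$. By Theorem 5, this is $\Omega(2^{k+r}/k)$ for some $f$. $\square$

**Proof of Proposition 6.** The upper bound is in Proposition 3. For the lower bound, suppose that $q\in\mathrm{RBM}^k_{n,m}$ has $q(f(x)|x)>\frac12$ for all $x$. Each $q(\cdot|x)$ is a mixture of the product distributions $q(\cdot|z)$. So some $z_x$ has $q(f(x)|z_x)>\frac12$. It follows that $(W^\top z_x+b)_j$ is positive when $f_j(x)=1$ and negative otherwise. The matrix $(2f_j(x)-1)_{x,j}$ is thus the sign pattern of a real matrix of rank at most $m+1$.

Alon, Frankl, and Rödl (1985) proved that some $d\times d$ sign matrices are not the sign pattern of any matrix of rank below $\Omega(d)$. Take $d=2^k$, and use such a matrix for the first $2^k$ outputs of $f$. $\square$

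## C Details on Networks without Feedback

**Proof of Proposition 3.** The inequality $M\le M_{\rm ff}$ is Theorem 20 of Montúfar, Ay, and Ghazi-Zahedi (2014).

One hidden unit per input gives $M_{\rm ff}\le2^k$. Johnston (2026, Theorem 3) proves that, for $k\ge3000$, every subset of $\{0,1\}^k$ is the intersection of the cube with a union of at most $2000\cdot2^k/k^2$ hyperplanes. On the cube, the indicator of a hyperplane is the difference of two threshold functions. Treating the outputs separately gives $M_{\rm ff}=O(n2^k/k^2)$.

For the lower bound, suppose that $m$ hidden units suffice and that $\rho=(m+1)/2^k\le\frac1{16}$. There are at most $2^{k^2}$ threshold functions of $k$ bits. Given the hidden layer, each output is a halfspace evaluated at $2^k$ points of $\mathbb R^m$. By the Sauer–Shelah lemma, this allows at most $(e/\rho)^{m+1}$ patterns. Comparison with the $2^{n2^k}$ functions gives
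$$n\le\rho k^2+n\rho\log(e/\rho)\le\rho k^2+n/2 .$$
Hence in all cases $m+1\ge2^k\min\{1/16,\ n/(2k^2)\}$. $\square$
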